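# Feedback Accelerates: Tight Adaptivity Gaps and Round Complexity of Adaptive Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive feature selection (Fujii & Sakaue, 2019), the features are independent random vectors, and each is revealed only when it is selected. We determine how much feedback this problem requires. Let $\lambda\le 1/2$ be a lower bound on the smallest sparse eigenvalue. In the worst case, the best policy with $r$ rounds and $Ck$ queries achieves a $\Theta(\min\{1,\lambda r^2,\lambda C\})$ fraction of the value of an optimal fully adaptive policy with $k$ queries. For a $(1-\epsilon)$-approximation, $\Theta(\lambda^{-1/2}\log(1/\epsilon))$ rounds are necessary and sufficient, however large $k$ is. The worst-case adaptivity gap is exactly $\lambda/(1+\lambda)$ for every $\lambda<1/2$, whereas the previous bound can be as small as about $\lambda/k$. Our policies use only second moments of the priors, apply to all smooth convex losses, and run in polynomial time for least squares.

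## 1. Introduction

A sequential decision maker pays for the observations she makes and for the time she spends waiting for them. A central question of adaptive optimization is therefore how much value is lost when decisions are made in a few batches. For submodular objectives with independent states, a single batch loses only a constant factor (Asadpour & Nazerzadeh, 2016; Bradac et al., 2019).

Much less is known without submodularity. Fujii & Sakaue (2019) introduced the adaptive submodularity ratio to handle such objectives, and proposed *adaptive feature selection* as a principal application. A learner selects $k$ features to explain a response vector, and sees the accurate value of a feature only after selecting it. Two features that are nearly useless alone can explain the response together, so feedback can be very valuable.

Their analysis offers two options. The adaptive greedy policy achieves a $(1-\epsilon)$-approximation, but it waits for feedback about $(k/\lambda)\log(1/\epsilon)$ times. A non-adaptive policy achieves $\lambda/\lambda_{\max}$, where $\lambda_{\max}$ is the largest $k$-sparse eigenvalue. This second guarantee tends to zero as $k$ grows when the features share a common factor. It was not known whether the adaptivity gap really deteriorates with $k$, or what is possible between the two extremes.

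**Table 1.** Fraction of the optimal adaptive value with $k$ queries. Here $\lambda$ bounds the $k$-sparse eigenvalues from below. In rows marked $*$, the sparsity level is instead $k$ plus the number of queries. Rows marked $\dagger$ are due to Fujii & Sakaue (2019).

| Rounds | Queries | Guarantee | Limit for all policies |
|---|---|---|---|
| $1$ | $k$ | $\lambda/\lambda_{\max}$ $\dagger$ | |
| $O(k\lambda^{-1}\log\frac1\epsilon)$ | $O(k\lambda^{-1}\log\frac1\epsilon)$ | $1-\epsilon$ $\dagger*$ | |
| $1$ | $k$ | $\lambda/(1+\lambda)$ | exact for $\lambda<1/2$ |
| $r$ | $Ck$ | $\Omega(\min\{1,\lambda r^2,\lambda C\})$ | tight up to constants |
| $O(\lambda^{-1/2}\log\frac1\epsilon)$ | $O(k\lambda^{-1}\log\frac1\epsilon)$ | $1-\epsilon$ $*$ | $\Omega(\lambda^{-1/2}\log\frac1\epsilon)$ rounds |

**Our Contribution.** We answer both questions, as summarized in Table 1.

- We introduce the *anticipated residual*, a way of scoring a whole batch that removes all dependence on $\lambda_{\max}$.
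- We show that one round of feedback can be used like one gradient step, so that Nesterov's acceleration applies to rounds. The resulting policy attains the greedy $(1-\epsilon)$ guarantee with the same order of queries and a factor of order $k/\sqrt\lambda$ fewer rounds.
- We determine the worst-case adaptivity gap exactly for all $\lambda<1/2$.
- We prove unconditional lower bounds on rounds and queries that match the trade-off of our policy.

**Organization.** Section 2 fixes notation. Section 3 defines the anticipated residual, and Section 4 builds the accelerated algorithm on it. Section 5 treats non-adaptive policies, and Section 6 treats policies with several rounds. Section 7 discusses related work. Complete proofs are in the appendices.

## 2. Preliminaries

**Adaptive Feature Selection.** Let $V=[n]$. Each feature $v\in V$ has a random column $a_v=\Phi(v)\in\mathbb R^m$ with $\|a_v\|\le1$. The columns are independent and have known, finitely supported distributions. Let $A$ be the matrix with these columns. To *query* $v$ is to select it and observe $a_v$.

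Let $\ell\colon\mathbb R^m\to\mathbb R$ be convex and bounded below, with a $1$-Lipschitz gradient. We write $L(w)=\ell(Aw)$ and define
$$f(S,\Phi)=2\Big(L(0)-\inf_{\mathrm{supp}(w)\subseteq S}L(w)\Big).$$
The problem of Fujii & Sakaue is the *least squares* case $\ell(y)=\frac12\|b-y\|^2$. There, with the convention $0/0=0$,
$$f(S,\Phi)=\|b\|^2-\min_{\mathrm{supp}(w)\subseteq S}\|b-Aw\|^2=\max_{\mathrm{supp}(w)\subseteq S}\frac{\langle b,Aw\rangle^2}{\|Aw\|^2}.\tag{1}$$
Our guarantees hold for general $\ell$. All our hard instances are least squares instances.

**Policies and Rounds.** Let $E(\pi,\Phi)$ be the set queried by a policy $\pi$, and let $f_{\rm avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$. Let $\Pi_k$ be the set of deterministic, fully adaptive policies with at most $k$ queries. We put $\mathrm{OPT}_k=\max_{\pi\in\Pi_k}f_{\rm avg}(\pi)$ and assume it is positive.

An *$r$-round policy* queries $r$ batches, choosing each batch from the observations of earlier batches. We define
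$$\mathsf{GAP}_k(r,N)=\frac{\max\{f_{\rm avg}(\pi)\mid \pi\text{ uses at most $r$ rounds and $N$ queries}\}}{\mathrm{OPT}_k}.$$
Randomization does not change this maximum. The usual adaptivity gap is $\mathsf{GAP}_k=\mathsf{GAP}_k(1,k)$.

We use independence in two ways. First, given the history of any policy, the unqueried columns remain independent with their prior distributions. Second, for $\pi^*\in\Pi_k$, the event $v\in E(\pi^*,\Phi)$ is determined by the columns other than $a_v$.

**Sparse Eigenvalues.** Let $\lambda_s\in[0,1]$ be the largest $\lambda$ such that, in every realization, $L$ is $\lambda$-strongly convex on every coordinate subspace of dimension at most $s$. For least squares, this is the parameter of Fujii & Sakaue:
$$\lambda_s=\min_\phi\min_{|S|\le s}\lambda_{\min}(A(\phi)_S^\top A(\phi)_S).$$
We describe hard instances with unnormalized columns. If $\|a_v\|^2\le\nu$ for all $v$ and $\|Aw\|^2\ge\mu\|w\|^2$ for all $s$-sparse $w$, then scaling the columns to unit length preserves $f$ and gives
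$$\lambda_s\ge\mu/\nu.\tag{2}$$

## 3. Anticipated Residual

A natural way to choose a batch is to take the features most correlated with the current residual. Such a batch may consist of near copies of one feature, and this redundancy is what $\lambda_{\max}$ measures. We instead score features against the residual that we expect to remain *after* the batch has been used.

Suppose a set $P$ has been queried, and let $y$ be a coefficient vector supported on $P$. Put $U=V\setminus P$. Let $\Sigma_v=a_va_v^\top$ for $v\in P$, and $\Sigma_v=\mathbb E[a_va_v^\top]$ for $v\in U$. For a batch size $B$, define
$$K=\Big\{p\in[0,1]^V\ \Big|\ p_v=1\ (v\in P),\ \sum_{v\in U}p_v=\min\{B,|U|\}\Big\},\qquad M(p)=\sum_{v\in V}p_v\Sigma_v.$$

**Definition 1 (Anticipated residual).** A vector $\rho\in\mathbb R^m$ is an *anticipated residual* with *design* $p\in K$ if
$$\rho=-\nabla\ell\big(Ay+M(p)\rho\big)\quad\text{and}\quad p\in\operatorname*{argmax}_{p'\in K}\ \rho^\top M(p')\rho.$$

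Such a pair always exists. For least squares, $\rho=(I+M(p))^{-1}(b-Ay)$, where $p$ minimizes the convex function
$$p\mapsto(b-Ay)^\top(I+M(p))^{-1}(b-Ay)\tag{3}$$
over $K$. To turn $p$ into a batch we use pivotal sampling (Deville & Tillé, 1998).

**Lemma 1 (Chauvet & Ruiz-Gazen, 2016).** *Let $p\in[0,1]^V$ have an integer sum. One can efficiently sample $\xi\in\{0,1\}^V$ with $\mathbb E[\xi]=p$ and $\sum_v\xi_v=\sum_vp_v$, such that $\operatorname{Var}(\sum_vc_v\xi_v)\le\sum_vp_vc_v^2$ for all $c\in\mathbb R^V$.*

> **Algorithm 1.** $\mathrm{Step}(y,B)$
> 1. Compute an anticipated residual $\rho$ and its design $p$.
> 2. Sample $\xi$ from $p$ by Lemma 1, and query the batch $\{v\in U\mid\xi_v=1\}$.
> 3. Return the vector $d$ with $d_v=\xi_v\langle\rho,a_v\rangle$.

The next lemma says that $d$ behaves like a gradient step for a $1$-smooth function, although $L$ can be far less smooth.

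**Lemma 2.** *Condition on the history before a call of Algorithm 1. Let $g=A^\top\rho$ and $Q=\rho^\top M(p)\rho$. Let $w\in\mathbb R^V$ be any function of $\Phi$.*

1. *We have $\mathbb E\|d\|^2=Q$.*
2. *We have $\mathbb E\,L(y+d)\le\mathbb E\,L(w)+\mathbb E\langle g,w-y\rangle-Q/2$.*
3. *Suppose $\mathrm{supp}(w)\subseteq P\cup E(\pi^*,\Phi)$ for some $\pi^*\in\Pi_k$. Then $\mathbb E\langle g-d,w\rangle\le\sqrt{(k/B)\,Q\,\mathbb E\|w\|^2}$. If $B\ge k$, then also $\mathbb E\langle g,w\rangle\le\sqrt{Q\,\mathbb E\|w\|^2}$.*

Appendix A contains the proofs for this section.

## 4. Accelerated Batch Algorithm

We now use Algorithm 1 in place of the gradient in the accelerated method of Nesterov (1983). The initial point $x_0$ is supported on a previously queried set $P_0$. By default, $P_0=\emptyset$ and $x_0=0$.

> **Algorithm 2.** Accelerated batch algorithm with $r$ rounds and batch size $B$
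> 1. Set $z_0=x_0$.
> 2. For $t=1,\dots,r$, set
> $$y_t=\frac{(t-1)x_{t-1}+2z_{t-1}}{t+1},\quad d_t=\mathrm{Step}(y_t,B),\quad x_t=y_t+d_t,\quad z_t=z_{t-1}+\frac t4d_t.$$
> 3. Return $x_r$.

The basic guarantee needs no eigenvalue assumption. Its benchmark may select features fully adaptively and choose their coefficients in hindsight.

**Theorem 1.** *Condition on the history that produced $P_0$ and $x_0$. Let $\pi^*\in\Pi_k$, and let $u$ be any function of $\Phi$ with $\mathrm{supp}(u)\subseteq P_0\cup E(\pi^*,\Phi)$. Then*
$$\mathbb E\,L(x)\le\mathbb E\,L(u)+\frac\eta2\,\mathbb E\|u-x_0\|^2$$
*holds in both of the following cases:*

- *(a) $x=x_0+\mathrm{Step}(x_0,k)$ and $\eta=1$;*
- *(b) $x$ is the output of Algorithm 2 and $\eta=8/r^2+8k/(rB)$.*

**Corollary 1.** *Suppose $\lambda_k\ge\lambda>0$. Started from $x_0=0$, each policy $\pi$ of Theorem 1 satisfies*
$$f_{\rm avg}(\pi)\ge\frac{\lambda}{\lambda+\eta}\,\mathrm{OPT}_k.$$

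The proofs are in Appendix B. We also show there that, for least squares, both policies run in polynomial time up to an exponentially small additive error.

**Remark 1.** A single ill-conditioned realization can force $\lambda_k=0$. For least squares, Corollary 1 remains true with $\lambda$ replaced by the average-case quantity $\mathrm{OPT}_k/\mathbb E\|w^*\|^2$, where $w^*$ is a least squares fit on the features of an optimal policy. To see this, apply Theorem 1 to $u=\theta w^*$, use $2\,\mathbb E[L(0)-L(\theta w^*)]=(2\theta-\theta^2)\mathrm{OPT}_k$, and optimize $\theta$.

## 5. Exact Adaptivity Gap

A single call of Algorithm 1 is a non-adaptive policy. Its guarantee turns out to be the best possible.

**Theorem 2.** *Every instance satisfies $\mathsf{GAP}_k\ge\lambda_k/(1+\lambda_k)$. For each $\lambda\in(0,1/2)$, the infimum of $\mathsf{GAP}_k$ over all $k$ and all least squares instances with $\lambda_k\ge\lambda$ equals*
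$$\frac{\lambda}{1+\lambda}.$$

*Proof sketch.* The first claim is Corollary 1 with $\eta=1$. In the hard instance, a small group of features carries signal and random noise. For each outcome of that noise, there is a group of almost $k$ features that cancels it. An adaptive policy finds the matching group, and a non-adaptive policy does not. The main work is to bound the eigenvalues of sets that mix several groups. See Appendix C. ∎

The guarantee of Fujii & Sakaue for $k$ steps of the adaptive greedy policy is $1-e^{-\lambda_{2k}}$, which is at most $1.3\,\lambda_k/(1+\lambda_k)$. Up to this factor, their guarantee is attainable with no feedback at all.

## 6. Policies with Few Rounds

### 6.1 Bound for High Accuracy

Restarting Algorithm 2 makes the error decrease geometrically.

**Theorem 3.** *Let $\lambda,\epsilon\in(0,1)$. Put $r_0=\lceil4/\sqrt\lambda\,\rceil$, $J=\lceil\log_2(1/\epsilon)\rceil$, and $N=Jr_0^2k$, and suppose $\lambda_{N+k}\ge\lambda$. Run Algorithm 2 $J$ times with $r=r_0$ and $B=r_0k$, starting each run from the previous output. This policy uses $Jr_0$ rounds and at most $N$ queries, and its value is at least $(1-\epsilon)\mathrm{OPT}_k$.*

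The proof is in Appendix B.

### 6.2 Bounds on Rounds and Queries

Additional queries cannot make up for missing rounds.

**Theorem 4.** *For all $\lambda\in(0,1/2]$, $r\ge1$, $k\ge r+1$, and $N$, there is an instance with $\lambda_n\ge\lambda$ and*
$$\mathsf{GAP}_k(r,N)\le\tanh^2(3r\sqrt\lambda).$$

Since $1-\tanh^2x\ge e^{-2x}$ for $x\ge0$, a $(1-\epsilon)$-approximation requires at least $\min\{k,\ \ln(1/\epsilon)/(6\sqrt\lambda)\}$ rounds. So for large $k$, the number of rounds in Theorem 3 is optimal up to a constant factor when $\lambda,\epsilon\le1/2$.

Conversely, $o(k)$ rounds cannot make up for missing queries.

**Theorem 5.** *For all $\lambda\in(0,1)$, $C\ge1$, and $\epsilon>0$, there is $\delta>0$ with the following property. Whenever $1\le r\le\delta k$, there is an instance with $\lambda_n\ge\lambda$ and*
$$\mathsf{GAP}_k(r,Ck)\le C\lambda+\epsilon.$$

In particular, with exactly $k$ queries, $o(k)$ rounds improve the worst-case ratio of one round by a factor of at most $1+\lambda+o(1)$. Theorems 4 and 5 are proved in Appendix D. Together with Corollary 1, they give the full trade-off.

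**Theorem 6.** *Let $\lambda\in(0,1/2]$, and let $r$ and $C$ be positive integers. Let $\Gamma$ be the infimum of $\mathsf{GAP}_k(r,Ck)$ over all $k$ and all instances with $\lambda_k\ge\lambda$. Then*
$$\tfrac1{25}\min\{1,\lambda r^2,\lambda C\}\ \le\ \Gamma\ \le\ \min\{1,9\lambda r^2,\lambda C\}.$$

*Proof.* Instances with $n=k$ give $\Gamma\le1$. The other two upper bounds follow from Theorems 4 and 5.

For the lower bound, if $Ck<r$, an optimal policy in $\Pi_k$ already uses at most $r$ rounds. Otherwise, apply Corollary 1 with $B=\lfloor Ck/r\rfloor\ge Ck/(2r)$. The resulting ratio is at least $\big(1+\frac8{\lambda r^2}+\frac{16}{\lambda C}\big)^{-1}$, which implies the claim. ∎

**Remark 2.** Two finer points remain open. For $\lambda\ge1/2$, we only place the worst-case adaptivity gap in $[\lambda/(1+\lambda),\lambda]$. The number of queries in Theorem 3 matches Theorem 5 only up to a factor $O(\log(1/\epsilon))$.

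## 7. Related Work

**Comparison with Fujii & Sakaue (2019).** The model is theirs, and to our knowledge their bounds in Table 1 were the best available for it. They extend the spectral analysis of Das & Kempe (2011) and Elenberg et al. (2018) to policies. Their adaptivity gap bound is a product of a submodularity ratio and a supermodularity ratio, and the second factor introduces $\lambda_{\max}$. They show that this product is tight for general objectives, so improving it requires additional structure, and we use the convexity of the loss. Like them, we use the fact that the decision to query a feature is independent of its value.

**Adaptivity Gaps and Limited Feedback.** Constant adaptivity gaps are known for submodular objectives with independent states (Asadpour & Nazerzadeh, 2016; Gupta et al., 2017; Bradac et al., 2019). Policies with few rounds are known for stochastic submodular cover (Agarwal et al., 2019; Ghuge et al., 2021). Esfandiari et al. (2021) give such policies under the adaptive submodularity of Golovin & Krause (2011). These results do not apply to (1), which is not even subadditive.

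**Sparse Regression with Known Features.** For deterministic columns, (3) is the Boolean relaxation of sparse ridge regression, whose randomized rounding was studied by Pilanci et al. (2015) and Xie & Deng (2020). The variance bound in Lemma 2 is in the spirit of Maurey's sampling argument, as used by Shalev-Shwartz et al. (2010). Qian & Singer (2019) study parallel rounds of oracle calls, and Lin et al. (2026) prove a conditional computational lower bound on sparsity in terms of the condition number. In all these works the features are fixed, so feedback has no value and the obstacles are computational.

**Acceleration.** Our potential function is the standard one for accelerated methods (Nesterov, 1983; Allen-Zhu & Orecchia, 2017), and Definition 1 is an implicit step of the kind accelerated by Güler (1992). Locatello et al. (2018) accelerate matching pursuit over a known dictionary. What is new here is a step that is planned before its columns are seen and that competes with an adaptive policy.

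Theorem 4 combines the tridiagonal quadratic of Nesterov (2004) with pointer chasing (Nisan & Wigderson, 1993). Hiding such a chain by randomization is familiar from oracle lower bounds (Woodworth & Srebro, 2016).

# Appendices

## A. Proofs for the Anticipated Residual

*Existence.* The conjugate $\ell^*$ is closed, proper, and $1$-strongly convex. Hence the function
$$\rho\mapsto\ell^*(-\rho)+\langle\rho,Ay\rangle+\tfrac12\max_{p\in K}\rho^\top M(p)\rho$$
has a minimizer $\rho$. The last term is a maximum of finitely many convex quadratics, one for each vertex of $K$. Its subdifferential consists of the vectors $M(p)\rho$ with $p$ a maximizer. So some maximizer $p$ satisfies $Ay+M(p)\rho\in\partial\ell^*(-\rho)$. This is equivalent to $\rho=-\nabla\ell(Ay+M(p)\rho)$.

For least squares, this equation has the solution $\rho=(I+M(p))^{-1}(b-Ay)$. The partial derivative of (3) in $p_v$ is $-\rho^\top\Sigma_v\rho$. Thus the second condition of Definition 1 is exactly the optimality condition for (3). ∎

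We include a proof of Lemma 1 for completeness. It uses the stability of pivotal sampling, which is due to Brändén & Jonasson (2012).

*Proof of Lemma 1.* Call a polynomial *stable* if it is nonzero whenever all its variables lie in the open upper half-plane. We construct $\xi$ so that $G(z)=\mathbb E\prod_vz_v^{\xi_v}$ is stable, by induction on the number of fractional coordinates of $p$. If there are none, $G$ is a monomial. Otherwise there are two, say $i$ and $j$. Put $\sigma=p_i+p_j$.

Suppose $\sigma\le1$. Sample recursively with $(p_i,p_j)$ replaced by $(\sigma,0)$. If $i$ is chosen, replace it by $j$ with probability $p_j/\sigma$. In the polynomial, this substitutes $(p_iz_i+p_jz_j)/\sigma$ for $z_i$.

Suppose $\sigma>1$. Sample recursively with $(\sigma-1,1)$, which gives a stable polynomial $z_jG'(z_i,\dots)$. If $i$ is not chosen, replace $j$ by $i$ with probability $\tau=(1-p_j)/(2-\sigma)$. The new polynomial is
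$$(\tau z_i+(1-\tau)z_j)\ G'\!\left(\frac1{\tau/z_j+(1-\tau)/z_i},\dots\right).$$

In both cases the marginals are $p$ and the sample size is unchanged. The substituted expressions lie in the upper half-plane whenever $z_i$ and $z_j$ do, so $G$ is stable.

The polynomial $G$ is homogeneous and has real coefficients. For real $c$ and non-real $t$, it follows that $G(\mathbf 1+tc)=t^{\deg G}\,G(t^{-1}\mathbf 1+c)\ne0$. Hence $G(\mathbf 1+tc)=\prod_j(1+\beta_jt)$ with real $\beta_j$, and
$$\operatorname{Var}\Big(\sum_vc_v\xi_v\Big)-\sum_vp_vc_v^2=\frac{d^2}{dt^2}\log G(\mathbf 1+tc)\Big|_{t=0}=-\sum_j\beta_j^2\le0.\qquad∎$$

*Proof of Lemma 2.* Put $s_v=\mathbb E[g_v^2]=\rho^\top\Sigma_v\rho$, so that $Q=\sum_vp_vs_v$. Given the history, $\xi$ is independent of $\Phi$. This proves the first claim.

For the second claim, let $Y_v=g_va_v$. These vectors are independent, with $\mathbb E[Y_v]=\Sigma_v\rho$ and $\mathbb E\|Y_v\|^2\le s_v$. Since $Ad=\sum_v\xi_vY_v$, the mean of $A(y+d)$ is $\hat y=Ay+M(p)\rho$.

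Write $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. Conditioning on $\xi$ and applying Lemma 1 to each coordinate gives
$$\operatorname{Var}(Ad)=\sum_vp_v\operatorname{Var}(Y_v)+\operatorname{Var}\Big(\sum_v\xi_v\mathbb EY_v\Big)\le\sum_vp_v\big(\operatorname{Var}(Y_v)+\|\mathbb EY_v\|^2\big)\le Q.$$
By smoothness of $\ell$, we get $\mathbb E\,L(y+d)\le\ell(\hat y)+Q/2$. By convexity and $\nabla\ell(\hat y)=-\rho$, every realization satisfies
$$L(w)\ge\ell(\hat y)-\langle\rho,Aw-\hat y\rangle=\ell(\hat y)-\langle g,w-y\rangle+Q.$$
Combining these two inequalities proves the second claim.

For the third claim, let $S^*=E(\pi^*,\Phi)$ and $\chi_v=\Pr(v\in S^*)$, so that $\sum_v\chi_v\le k$. For $v\in U$, the event $v\in S^*$, the variable $\xi_v$, and the column $a_v$ are mutually independent. Since $g-d$ vanishes on $P$, we obtain
$$\mathbb E\sum_{v\in P\cup S^*}(g_v-d_v)^2=\sum_{v\in U}\chi_v(1-p_v)s_v,\qquad \mathbb E\sum_{v\in P\cup S^*}g_v^2=\sum_{v\in P}s_v+\sum_{v\in U}\chi_vs_v.\tag{A1}$$

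If $|U|\le B$, the first quantity is zero. Otherwise, take $v\in U$ with $p_v<1$. Optimality of $p$ implies $s_v\le s_{v'}$ for all $v'\in U$ with $p_{v'}>0$, and hence $Bs_v\le Q$. So the first quantity is at most $kQ/B$.

If $B\ge k$, the vector equal to $1$ on $P$ and to $\chi$ on $U$ is dominated by a point of $K$. So the second quantity is at most $Q$. Both assertions now follow from the Cauchy–Schwarz inequality. ∎

## B. Proofs for the Accelerated Batch Algorithm

*Proof of Theorem 1.* Let $D^2=\mathbb E\|u-x_0\|^2$.

(a) Apply Lemma 2(2) to $u$ and Lemma 2(3) to $u-x_0$. This gives
$$\mathbb E\,L(x)-\mathbb E\,L(u)\le\sqrt Q\,D-Q/2\le D^2/2.$$

(b) Put $\alpha_t=t/4$ and $W_t=t(t+1)/8$. Then
$$W_t=W_{t-1}+\alpha_t,\qquad W_t\ge2\alpha_t^2,\qquad W_ty_t=W_{t-1}x_{t-1}+\alpha_tz_{t-1}.$$
By induction, $x_t$ and $z_t$ are supported on the features queried by the end of round $t$. Define
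$$\Psi_t=W_t\big(L(x_t)-L(u)\big)+\tfrac12\|z_t-u\|^2.$$

Let $\mathbb E_t$ denote expectation given the history before round $t$, and let $g$ and $Q$ refer to that round. Apply Lemma 2(2) to $x_{t-1}$ with weight $W_{t-1}$, and to $u$ with weight $\alpha_t$. The sum is
$$W_t\,\mathbb E_tL(x_t)\le W_{t-1}L(x_{t-1})+\alpha_t\mathbb E_tL(u)+\alpha_t\mathbb E_t\langle g,u-z_{t-1}\rangle-W_tQ/2.$$
By Lemma 2(1),
$$\tfrac12\mathbb E_t\|z_t-u\|^2=\tfrac12\mathbb E_t\|z_{t-1}-u\|^2-\alpha_t\mathbb E_t\langle d_t,u-z_{t-1}\rangle+\alpha_t^2Q/2.$$

The vector $g-d_t$ vanishes on the supports of $z_{t-1}$ and $x_0$. Therefore $\langle g-d_t,u-z_{t-1}\rangle=\langle g-d_t,u-x_0\rangle$. Put $D_t^2=\mathbb E_t\|u-x_0\|^2$. Adding the two displays and using Lemma 2(3), we get
$$\mathbb E_t[\Psi_t-\Psi_{t-1}]\le\alpha_t\sqrt{kQ/B}\;D_t-\frac{\alpha_t^2Q}2\le\frac{k}{2B}D_t^2.\tag{A2}$$

We have $\mathbb E[D_t^2]=D^2$ and $\mathbb E[\Psi_0]=D^2/2$. Summing (A2) over $t$ yields
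$$W_r\,\mathbb E[L(x_r)-L(u)]\le\frac{D^2}2\Big(1+\frac{rk}B\Big).$$
Since $W_r\ge r^2/8$, the claim follows. ∎

In the next two proofs, $\pi^*\in\Pi_k$ is optimal and $w^*$ minimizes $L$ among vectors supported on $E(\pi^*,\Phi)$. Thus $\mathrm{OPT}_k=2\,\mathbb E[L(0)-L(w^*)]$. A policy that outputs a vector $x$ supported on its queried set has value at least $2\,\mathbb E[L(0)-L(x)]$.

*Proof of Corollary 1.* Let $\theta=\lambda/(\lambda+\eta)$, so that $\eta\theta^2=\lambda\theta(1-\theta)$. Strong convexity gives
$$L(\theta w^*)+\tfrac\eta2\|\theta w^*\|^2\le(1-\theta)L(0)+\theta L(w^*).$$
Theorem 1 with $u=\theta w^*$ now gives $\mathbb E[L(0)-L(x)]\ge\theta\,\mathbb E[L(0)-L(w^*)]$. ∎

*Proof of Theorem 3.* Each run has $\eta=16/r_0^2\le\lambda$. Consider a run with input $x_0$ and output $x$, and put $u=(x_0+w^*)/2$. The supports of $x_0$ and $w^*$ together contain at most $N+k$ features. By strong convexity,
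$$L(u)+\tfrac\eta2\|u-x_0\|^2\le L(u)+\tfrac\lambda8\|w^*-x_0\|^2\le\tfrac12L(x_0)+\tfrac12L(w^*).$$
Apply Theorem 1 and average over the history before the run. We obtain
$$\mathbb E[L(x)-L(w^*)]\le\tfrac12\,\mathbb E[L(x_0)-L(w^*)].$$
After $J$ runs, this quantity is at most $\epsilon\,\mathbb E[L(0)-L(w^*)]$. ∎

*Running time for least squares.* It suffices to solve (3) approximately. Suppose $p\in K$ and $\rho=(I+M(p))^{-1}(b-Ay)$ satisfy $\max_{p'\in K}\langle p'-p,s\rangle\le\delta$, where $s_v=\rho^\top\Sigma_v\rho$. The function (3) is convex, and its Hessian entries are bounded in absolute value by $2\|b-Ay\|^2$. The ellipsoid method therefore finds such a $p$ in time polynomial in the input size and $\log(1/\delta)$.

The first two parts of Lemma 2 do not use the optimality of $p$. For the third part, the second quantity in (A1) is at most $Q+\delta$. To bound the first, suppose $|U|>B$ and let $\tau$ be the $B$-th largest $s_v$ in $U$. The condition on $p$ gives
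$$B\tau\le Q+\delta\quad\text{and}\quad\sum_{v\in U}(1-p_v)(s_v-\tau)_+\le\delta.$$
So the first quantity is at most $k\tau+\delta\le(k/B)(Q+\delta')$, where $\delta'=(1+B/k)\delta$. Lemma 2(3) thus holds with $Q+\delta'$ in place of $Q$. This adds at most $r\delta'$ to the bound of Theorem 1, with $r=1$ in case (a).

## C. Proof for the Exact Adaptivity Gap

*Proof of Theorem 2.* It remains to construct the hard instances. Fix $\mu\in(0,1/2]$ and positive integers $h\le q$ and $R$. Put $k=h+q$ and $\gamma=\sqrt{\mu/2}$. Take orthonormal vectors
$$b,\qquad e_{i,j}\ \ (i\in[h],\,j\in[R]),\qquad e'_{y,l}\ \ (y\in[R]^h,\,l\in[q]),$$
and let $\sigma_y=h^{-1/2}\sum_ie_{i,y_i}$.

Let $Y_1,\dots,Y_h$ be independent and uniform on $[R]$. There are $h$ random features, and a group of $q$ deterministic features for each $y\in[R]^h$:
$$a_i=\frac\gamma{\sqrt h}\,b+e_{i,Y_i},\qquad a_{y,l}=\frac{\gamma b-\sigma_y}{\sqrt q}+e'_{y,l}-\frac1q\sum_{l'}e'_{y,l'}.$$
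Every column has squared norm at most $1+1/h$.

**The adaptive value.** Query the $h$ random features and then the group $Y=(Y_1,\dots,Y_h)$. Since $h^{-1/2}\sum_ia_i+q^{-1/2}\sum_la_{Y,l}=2\gamma b$, we have $\mathrm{OPT}_k=1$.

**A formula for $\|Aw\|^2$.** Let $w$ be $k$-sparse, and let $w_y$ be its restriction to group $y$. A bar denotes the average over $i\in[h]$. Define
$$\omega_i=\sqrt h\,w_i,\quad t_y=\frac1{\sqrt q}\sum_lw_{y,l},\quad T=\sum_yt_y,\quad\tau_{ij}=\sum_{y:\,y_i=j}t_y,\quad Z=\sum_y\|w_y\|^2.$$
Then $\|w\|^2=\overline{\omega^2}+Z$ and $\langle b,Aw\rangle=\gamma(\bar\omega+T)$. Moreover,
$$\|Aw\|^2=\frac\mu2(\bar\omega+T)^2+\frac1h\sum_i\Big[(\omega_i-\tau_{iY_i})^2+\sum_{j\ne Y_i}\tau_{ij}^2\Big]+Z-\sum_yt_y^2.\tag{A3}$$
By sparsity and the Cauchy–Schwarz inequality,
$$\Big(\sum_y|t_y|\Big)^2\le\frac kqZ.\tag{A4}$$

**The sparse eigenvalue.** Write $\omega_i=T+\zeta_i$ and $\Delta_i=T-\tau_{iY_i}$. Put $\nu=\mu/(1-\mu)\le1$. We have
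$$\frac\mu2(\bar\omega+T)^2-\mu\overline{\omega^2}=\mu T^2+\frac\mu2\bar\zeta^{\,2}-\mu\overline{\zeta^2},\qquad(\zeta_i+\Delta_i)^2-\mu\zeta_i^2\ge-\nu\Delta_i^2.$$
Also, (A4) gives $Z\ge(\sum_y|t_y|)^2-(h/q)\|w\|^2$. Substituting these three relations into (A3), we get
$$\|Aw\|^2-\Big(\mu-\frac hq\Big)\|w\|^2\ge\frac1h\sum_iX_i,$$
where
$$X_i=\mu T^2-\nu\Delta_i^2+\nu\sum_{j\ne Y_i}\tau_{ij}^2+(1-\mu)\Big(\sum_y|t_y|\Big)^2-\sum_yt_y^2.$$

Expand $X_i$ over ordered pairs $(y,y')$. The diagonal terms cancel, leaving
$$X_i=\sum_{y\ne y'}\big(c_{yy'}\,t_yt_{y'}+(1-\mu)|t_yt_{y'}|\big).$$
Here $c_{yy'}=\mu-\nu=-\mu^2/(1-\mu)$ if $y_i$, $y'_i$, and $Y_i$ are pairwise distinct, and $c_{yy'}=\mu$ otherwise. Since $\mu\le1/2$, we have $|c_{yy'}|\le1-\mu$, and hence $X_i\ge0$. By (2), the normalized instance satisfies
$$\lambda_k\ge\frac{\mu-h/q}{1+1/h}.\tag{A5}$$

**The non-adaptive value.** Fix $S$ with $|S|\le k$. With probability at least $1-hk/R$, every group $y$ that meets $S$ has $y_i\ne Y_i$ for all $i$. On this event, for $w$ supported on $S$, formula (A3) becomes
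$$\|Aw\|^2=\frac\mu2(\bar\omega+T)^2+\overline{\omega^2}+Z+\sum_{y\ne y'}\langle\sigma_y,\sigma_{y'}\rangle t_yt_{y'}.$$

Let $T_+$ and $T_-$ be the sums of the positive and negative parts of the $t_y$, so that $T=T_+-T_-$. We have $\langle\sigma_y,\sigma_{y'}\rangle\in[0,1]$ and $q/k\ge1/2$. By (A4), the last two terms above sum to at least
$$\frac qk(T_++T_-)^2-2T_+T_-\ge\frac qkT^2.$$
Furthermore, $\overline{\omega^2}+\frac qkT^2\ge\frac q{2k}(\bar\omega+T)^2$. So (1) gives $f(S,\Phi)\le\mu/(\mu+q/k)$ on this event. Since $f\le1$ always,
$$\mathsf{GAP}_k\le\frac\mu{\mu+q/k}+\frac{hk}R.\tag{A6}$$

Given $\lambda<1/2$, choose $\mu\in(\lambda,1/2]$, $q=h^2$, and $R=h^2k$. As $h\to\infty$, the bound (A5) eventually exceeds $\lambda$, and the bound (A6) tends to $\mu/(1+\mu)$. Letting $\mu$ decrease to $\lambda$ completes the proof. ∎

## D. Proofs for the Bounds on Rounds and Queries

### D.1 Proof for the Number of Rounds

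*Proof of Theorem 4.* The features form layers $V_1=\{o\},V_2,\dots,V_{r+1}$, with $|V_i|=R$ for $i\ge2$. Each $v\in V_i$ with $i\le r$ has an independent uniform *pointer* $\mathrm{nx}(v)\in V_{i+1}$.

Take orthonormal vectors $e_v,e'_v$ for $v\in V$, and put $\mu=2\lambda/(1-\lambda)$. Define
$$b=e'_o,\qquad a_v=\sqrt\mu\,e'_v+e_v-e_{\mathrm{nx}(v)}.$$
The term $e_v$ is omitted for $v=o$, and the term $e_{\mathrm{nx}(v)}$ is omitted in the last layer. We have $\|Aw\|^2\ge\mu\|w\|^2$ for all $w$, and $\|a_v\|^2\le2+\mu$. By (2), the normalized instance has $\lambda_n\ge\lambda$.

**Values along the path.** Let $v_1=o$ and $v_{i+1}=\mathrm{nx}(v_i)$. Put $F_j=f(\{v_1,\dots,v_j\},\Phi)$, with $F_0=0$. For $j\ge1$ we have $F_j=\mu(G_j^{-1})_{11}$, where $G_j$ is the Gram matrix of these columns.

The matrix $G_j$ is tridiagonal with off-diagonal entries $-1$. Its diagonal entries are $2+\mu$, except at positions $1$ and $r+1$, where they are $1+\mu$. In particular, $F_j$ depends on neither $\Phi$ nor $R$.

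Define $\kappa>0$ by $\mu=4\sinh^2\kappa$, so that $2+\mu=2\cosh2\kappa$. The sequences
$$w_i=\sinh\big((2r+2-2i)\kappa\big),\qquad w'_i=\cosh\big((2r+3-2i)\kappa\big)$$
both satisfy the recurrence $x_{i-1}+x_{i+1}=(2+\mu)x_i$. They also satisfy $w_{r+1}=0$ and $w'_{r+2}=w'_{r+1}$. Hence
$$G_r(w_i)_{i=1}^r=(w_0-w_1,0,\dots,0)^\top,\qquad G_{r+1}(w'_i)_{i=1}^{r+1}=(w'_0-w'_1,0,\dots,0)^\top.$$
It follows that
$$F_r=\frac{\mu\sinh(2r\kappa)}{2\sinh\kappa\,\cosh((2r+1)\kappa)},\qquad F_{r+1}=\frac{\mu\cosh((2r+1)\kappa)}{2\sinh\kappa\,\sinh((2r+2)\kappa)}.$$
Since $\kappa\le\sqrt\mu/2\le\sqrt\lambda$, we obtain
$$\frac{F_r}{F_{r+1}}=\frac{\sinh^2((2r+1)\kappa)-\sinh^2\kappa}{\cosh^2((2r+1)\kappa)}<\tanh^2(3r\sqrt\lambda).\tag{A7}$$
An adaptive policy can follow the path, so $\mathrm{OPT}_k\ge F_{r+1}$.

**Policies with $r$ rounds.** After each batch is chosen, reveal its pointers one at a time. Say that a *collision* occurs if a revealed pointer equals an earlier revealed pointer, or points to a feature queried in the same or an earlier round. Each pointer causes a collision with probability at most $2N/R$. So a collision occurs with probability at most $2N^2/R$.

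Suppose there is no collision. Let $j$ be maximal such that $v_1,\dots,v_j$ are all queried. These features are queried in strictly increasing rounds, so $j\le r$.

Any other queried feature $v$ lies outside $\{v_1,\dots,v_{j+1}\}$, and its pointer, if it has one, lies outside $\{v_2,\dots,v_{j+1}\}$. Hence $a_v$ is orthogonal to $b$ and to $a_{v_1},\dots,a_{v_j}$. The value obtained is therefore $F_j\le F_r$.

Since $f\le1$ always, the policy has value at most $F_r+2N^2/R$. The inequality in (A7) is strict, so a sufficiently large $R$ proves the theorem. ∎

### D.2 Proof for the Number of Queries

*Proof of Theorem 5.* Put $N=Ck$ and $h=\lceil\delta^{1/4}k\rceil$. Take a complete $R$-ary tree of depth $k$, and let the features be its internal nodes. Each feature $v$ has an independent, uniformly random child $\mathrm{nx}(v)$.

Let $H(v)$ consist of the last $h$ nodes on the path from the root to $v$, including $v$. If the path has fewer than $h$ nodes, let $H(v)$ be the whole path.

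Take orthonormal vectors $e_x,e'_x$ for all nodes $x$, and put $\mu=\lambda(1+1/h)/(1-\lambda)$. Define
$$b=\frac1{\sqrt\mu}\sum_{v\in V}e'_v,\qquad a_v=\sqrt\mu\,e'_v+e_{\mathrm{nx}(v)}-\frac1h\sum_{x\in H(v)}e_x.$$
We have $\|Aw\|^2\ge\mu\|w\|^2$ and $\|a_v\|^2\le\mu+1+1/h$. By (2), the normalized instance has $\lambda_n\ge\lambda$. Note that $\langle b,Aw\rangle=\sum_vw_v$.

**The adaptive value.** Let $v_0$ be the root and $v_{i+1}=\mathrm{nx}(v_i)$. Query $v_0,\dots,v_{k-1}$ and give each the coefficient $1$. In the sum of their columns, $e_{v_j}$ has coefficient zero for $1\le j\le k-h$. At most $h+1$ other vectors $e_{v_j}$ appear, each with a coefficient in $[-1,1]$. By (1),
$$\mathrm{OPT}_k\ge\frac{k^2}{\mu k+h+1}.$$

**Policies with $r$ rounds.** Say that a *collision* occurs if, for some queried $v$, the subtree rooted at $\mathrm{nx}(v)$ contains a feature queried no later than the round of $v$. The subtrees of the children of $v$ are disjoint, and each batch is fixed before its pointers are revealed. So a collision occurs with probability at most $N^2/R$.

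Suppose there is no collision, and let $S$ be the queried set. Define $X\in\mathbb R^{S\times S}$ by $X_{v'v}=1/h$ if $\mathrm{nx}(v')\in H(v)$, and $X_{v'v}=0$ otherwise.

Fix $v$, and order the features $v'$ with $X_{v'v}\ne0$ by depth. Each of them lies in the subtree rooted at the pointer of the preceding one. They are therefore queried in strictly increasing rounds, and so there are at most $r$ of them.

Thus the column sums of $X$ are at most $r/h$, and its row sums are at most $N/h$. Consequently, for small $\delta$,
$$\|X\|\le\frac{\sqrt{rN}}h\le\beta:=\sqrt C\,\delta^{1/4}<1.$$

Let $w$ be supported on $S$. The coordinates of $Aw$ along the distinct vectors $e_{\mathrm{nx}(v')}$, $v'\in S$, form the vector $(I-X)w$. Hence $\|Aw\|^2\ge(\mu+(1-\beta)^2)\|w\|^2$, and (1) gives
$$f(S,\Phi)\le\frac N{\mu+(1-\beta)^2}.$$
If there is a collision, we still have $f(S,\Phi)\le N/\mu$. We conclude that
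$$\mathsf{GAP}_k(r,N)\le C\Big(\mu+\frac{h+1}k\Big)\Big(\frac1{\mu+(1-\beta)^2}+\frac{N^2}{\mu R}\Big).$$

Since $k\ge1/\delta$, we have $h\ge\delta^{-3/4}$ and $(h+1)/k\le\delta^{1/4}+2\delta$. Take $R\ge N^2/\delta$. As $\delta\to0$, we get $\mu\to\lambda/(1-\lambda)$, and the right-hand side tends to $C\lambda$ uniformly in $k$ and $r$. ∎
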